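# Coordinate-Free Sparsity in Polynomial Optimization: A Classification of the Tractable Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which polynomials $f$ of bounded degree allow efficient minimization of $f(Ax+b)$ for all $A$ and $b$. On the sphere they are the polynomials in a few linear and quadratic forms. On polytopes they are the piecewise quasiconvex polynomials. On the box they are the latter together with the polynomials in a few linear forms. Every other effectively given family is NP-hard. A deterministic polynomial-time procedure either finds the sparse form or supplies the data for a hard instance. On the sphere, the same structure is necessary and sufficient for the moment-SOS hierarchy to converge at a rate independent of the dimension.

## 1. Introduction

We study the problems

$$\mathbf P:\qquad \min\{h(x):x\in\Omega\},\qquad h(x)=f(Ax+b),$$

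where $\Omega\subset\mathbb R^n$ is the unit sphere, the box $[-1,1]^n$ or a polytope. The polynomial $f$ has degree at most $d$ and belongs to a prescribed family $\mathcal F$. The matrix $A$ and the vector $b$ are arbitrary, so only coordinate-free properties of $f$ can help.

**Motivation.** Lasserre (2022) treats the case where $h$ is a polynomial in a few linear forms. He shows how to detect this from gradients and how to reduce $\mathbf P$ to a problem in few variables. Two other useful properties survive affine substitutions. One is convexity. The other is dependence on a few quadratic polynomials (Barvinok 1993; Grigoriev and Pasechnik 2005). Are there others, and which property helps on which domain?

For sparsity described by a graph, the corresponding question has an answer: treewidth is essentially the only graph parameter that gives tractability (Grohe 2007; Chandrasekaran et al. 2008; Faenza et al. 2022). Tractable classes tied to a coordinate system are still being found (Khajavirad 2026). To our knowledge, no classification was available for coordinate-free sparsity.

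**Contribution.** Let $\operatorname{rk}_e(f)$ be the least $m$ such that $f=F(g_1,\dots,g_m)$ for polynomials $F$ and $g_i$ with $\deg g_i\le e$. Lasserre's sparsity is the case of small $\operatorname{rk}_1$. We prove three results.

(i) *Classification* (Theorems 2, 4 and 5).

| Domain | $\mathbf P$ is polynomial-time solvable if | $\mathbf P$ is NP-hard if |
|---|---|---|
| sphere | $\operatorname{rk}_2$ is bounded on $\mathcal F$ | $\operatorname{rk}_2$ is effectively unbounded on $\mathcal F$ |
| polytopes | every member is piecewise quasiconvex | one member is not |
| box | $\operatorname{rk}_1$ is bounded on the members that are not piecewise quasiconvex | $\operatorname{rk}_1$ is effectively unbounded on those members |

The terms are defined in Section 2.1. The result for the sphere comes from a statement about each single polynomial. If $\operatorname{rk}_2(f)\ge(3n)^{8d}$, then $f$ reproduces every cubic form in $n$ variables on a suitable ellipsoid, to any accuracy, and the ellipsoid can be computed in polynomial time.

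(ii) *Detection* (Theorem 1). For every $e$, the rank $\operatorname{rk}_e(f)$ is polynomially equivalent to a quantity defined by linear independence of derivatives of $\nabla f$ at one point. A representation with $\operatorname{rk}_e(f)^{O(1)}$ inner polynomials is found in deterministic polynomial time.

(iii) *An unconditional dichotomy for the moment-SOS hierarchy* (Theorem 6). If $\operatorname{rk}_2$ is bounded on $\mathcal F$, the relative error on the sphere at order $t$ is $O(t^{-1/2})$, uniformly in $n$. Otherwise it is unbounded at every order. The general rates of Fang and Fawzi (2021) and Blomenhofer et al. (2026) depend on $n$.

**Related work.** The rank $\operatorname{rk}_e$ is a version of that of Green and Tao (2009). Over algebraically closed fields, forms of high strength specialize to all forms of the same degree in few variables (Kazhdan and Ziegler 2020; Bik et al. 2022). This fails over $\mathbb R$. We also need control of the Euclidean metric and of bit sizes.

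Our detection proof differentiates a relation along a shift, an idea from Bik, Draisma and Eggermont (2019). Bik et al. (2025) use that idea to write a form of low border strength in terms of polynomially many derivatives. Moshkovitz and Woodruff (2025) bound $\operatorname{rk}_e$ polynomially over finite fields, under conditions on the image. Theorem 1 gives a two-sided linear-algebra criterion for each prescribed $e$, together with an algorithm. Other borrowed ideas are credited where they are used.

## 2. Sparsity and exact optimization

### 2.1 Notation and definitions

The degree bound $d\ge3$ is fixed, and all constants and exponents may depend on it. The polynomial $f$ has $N$ variables and is given by its full list of coefficients. We write $\partial_u$ for the derivative in direction $u$.

In algorithmic statements the data are rational, and $L$ is the input length. *Solving* $\mathbf P$ means computing its value within $\varepsilon$, with $\varepsilon$ given in binary. Theorems 1 and 2(b) also hold for real data, with the same proofs, if the claims about computation are dropped.

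Let $\Gamma_p=\{\alpha\in\mathbb N^p:|\alpha|\le d\}$. A polynomial of degree at most $d$ that vanishes on $\Gamma_p$ is zero.

If $f$ is not constant, $\nabla f$ vanishes identically on at most $d-1$ hyperplanes, because the equation of each divides a nonzero partial derivative. The components of the complement of these hyperplanes are the *cells* of $f$. We call $f$ *piecewise quasiconvex* if it is constant or quasiconvex on each cell. Examples are convex polynomials, univariate polynomials and $-X_1^2X_2^2$.

A *witness* for $f$ is a pair $(a,v)$ with

$$\nabla f(a)\neq0,\qquad \nabla f(a)\cdot v=0,\qquad v^T\nabla^2f(a)\,v<0 .$$

By Lemma 3 below, a witness exists exactly when $f$ is not piecewise quasiconvex.

A rank is *effectively unbounded* on a family if an algorithm, given $j$, produces in time polynomial in $j$ a member of rank at least $j$. For the box, the algorithm must also produce a rational witness. Faenza et al. (2022) make the analogous assumption for treewidth. Some assumption of this kind is needed, since padding the members with dummy variables can make any family easy.

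### 2.2 Detecting a few inner polynomials

Fix $1\le e<d$. For a point $a$ and vectors $u=(u_1,\dots,u_k)$ in $\mathbb R^N$, let $\mathbf H(a,u)$ be the matrix with columns

$$\mathbf H_\alpha(a,u)=\partial_{u_1}^{\alpha_1}\cdots\partial_{u_k}^{\alpha_k}\nabla f(a),\qquad \alpha\in\mathbb N^k,\quad |\alpha|=e .$$

It has $\binom{k+e-1}{e}\le k^e$ columns. Let $\kappa_e(f)$ be the largest $k$ for which these columns are independent for some $(a,u)$, or $0$ if there is no such $k$.

**Theorem 1.** *One has*

$$\kappa_e(f)/e\ \le\ \operatorname{rk}_e(f)\ \le\ e\,\big(2(\kappa_e(f)+1)^e\big)^{d-1}.$$

*Moreover, given $f$ and $k\ge1$, a deterministic algorithm running in time polynomial in $L$ and $k$ returns one of the following:*

*(I) an integer pair $(a,u)$ for which $\mathbf H(a,u)$ has independent columns;*

*(II) a rational representation $f=F(g_1,\dots,g_m)$ with $\deg g_i\le e$, $\deg F\le d$ and $m\le e(2k^e)^{d-1}$.*

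**Proof.** Suppose $f=F(g_1,\dots,g_m)$ with $\deg g_i\le e$. On $a+\operatorname{span}(u)$, each $\nabla g_i$ takes values in a space of dimension at most $\binom{k+e-1}{e-1}$. The sum of these spaces contains the values of $\nabla f$ there, and hence the columns of $\mathbf H(a,u)$. Independence forces $\binom{k+e-1}{e}\le m\binom{k+e-1}{e-1}$, that is, $k\le em$. This is the first inequality. The second follows from the alternative (I)–(II) with $k=\kappa_e(f)+1$, which we now prove.

*Local search.* Start from $(a,u)=(0,0)$. Consider the families

$$\big(a+\lambda w+ty,\ (u_i+s\phi_iy)_{i\le k}\big),\qquad \lambda,s,t\in\mathbb R. \tag{1}$$

Here $y\in\Gamma_N$ and $\phi\in\Gamma_k$. The vector $w$ is a sum of at most $d$ vectors among $u_1,\dots,u_k$ and the coordinate vectors $\mathbf e_1,\dots,\mathbf e_N$, with repetitions allowed. There are polynomially many families.

If $\mathbf H$ has larger rank at a point of some family, move to that point. The minors have degree at most $dk^e$ in $(\lambda,s,t)$, so it suffices to test $\{0,\dots,dk^e\}^3$. There are at most $k^e$ moves, and the entries stay polynomially bounded. If the final matrix has independent columns, return (I).

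Otherwise, let $r<k^e$ be the final rank, and choose an invertible $r\times r$ submatrix $\mathbf H_{IJ}$. Put

$$E=a+\operatorname{span}\big(u_1,\dots,u_k,\ \mathbf e_i\ (i\in I)\big),\qquad \dim E+1\le2k^e .$$

Let $V_j$ be the span of the forms $y\mapsto\partial_y^jf(a')$ with $a'\in E$. Then $\dim V_j\le(2k^e)^{d-1}$ for $j\ge1$. The space $V_j$ also contains all derivatives of these forms with respect to $a'$ along $E$. Let $\mathcal A_j$ be the algebra generated by $V_1,\dots,V_j$.

*Claim: $V_j\subset\mathcal A_{j-1}$ for $e<j\le d$.*

Let $w$ range over the sums of at most $d$ of the listed vectors spanning $E-a$. Fix a small $\lambda\ne0$ such that $\mathbf H_{IJ}(a',u)$ is invertible at all the points $a'=a+\lambda w$. The forms $\partial_y^jf(a')$ at these points span $V_j$, so it suffices to treat one such $a'$.

Choose a column $\alpha_0\notin J$. Define a vector $\gamma$ of rational functions by

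$$\gamma_{\alpha_0}=1,\qquad \gamma_J=-\mathbf H_{IJ}^{-1}\mathbf H_{I\alpha_0},$$

with all other entries zero. Then $\mathbf H\gamma=0$ wherever $\mathbf H_{IJ}$ is invertible and $\mathbf H$ has rank $r$. Since $\gamma\neq0$, there is $\phi\in\Gamma_k$ with

$$c:=\sum_\alpha\gamma_\alpha(a',u)\,\phi^\alpha\ne0 .$$

Evaluate $\gamma$ and $\mathbf H$ at $(a'+ty,(u_i+s\phi_iy)_i)$, and expand

$$\Psi=\sum_\alpha\gamma_\alpha\cdot(y^T\mathbf H_\alpha)$$

as a power series in $s,t$. The coefficient of $s^pt^q$ is a form of degree $p+q+1$ in $y$. The rank does not increase on (1), so this coefficient vanishes for $y\in\Gamma_N$. It is therefore zero whenever $p+q+1\le d$.

In an entry of $\mathbf H$ whose row lies in $I$, the coefficient of $s^pt^q$ belongs to $V_{p+q}$, because $\mathbf e_i$ and the $u_l$ are directions of $E$. Expanding $\mathbf H_{IJ}^{-1}$ as a Neumann series shows that the coefficient of $s^pt^q$ in $\gamma_\alpha$ belongs to $\mathcal A_{p+q}$. In $y^T\mathbf H_\alpha$, that coefficient belongs to $V_{p+q+1}$.

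Now take the coefficient of $s^et^{j-e-1}$ in $\Psi$. The constant terms of $\gamma$ contribute

$$\frac{c}{(j-e-1)!}\,\partial_y^jf(a').$$

Every other contribution is a product of an element of $\mathcal A_{j-1}$ and an element of some $V_i$ with $i\le j-1$. The total is zero and $c\neq0$, so the claim follows.

By the claim, $\mathcal A_d=\mathcal A_e$. Taylor's formula gives $f(a+y)\in\mathcal A_e$. Take for the $g_i$ rational bases of $V_1,\dots,V_e$, evaluated at $X-a$. Since $\mathcal A_e$ is graded, $F$ can be chosen of degree at most $d$. It is found by solving a linear system of polynomial size. ∎

In practice one runs the procedure for $k=1,2,\dots$ until it returns (II). This happens for some $k\le e\operatorname{rk}_e(f)+1$.

### 2.3 Optimization on the sphere

In the rest of Section 2, an error term $O(\eta)$ is bounded by $2^{\operatorname{poly}(L)}\eta$. The polynomial is computable and does not depend on the small parameters.

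**Theorem 2.** *Let $\Omega=\mathbb S^{n-1}$.*

*(a) If $\operatorname{rk}_2(f)\le m$, then $\mathbf P$ can be solved in time $L^{(m+2)^{O(1)}}$.*

*(b) Suppose $\operatorname{rk}_2(f)\ge(3n)^{8d}$. Given $f$, a cubic form $c$ in $n$ variables and $\varepsilon>0$, one can compute in polynomial time rational $A$, $b$, $\beta$ and $\alpha>0$ such that*

$$|\alpha f(Ax+b)+\beta-c(x)|\le\varepsilon\qquad\text{for all }x\in\mathbb S^{n-1}.$$

*(c) If $\operatorname{rk}_2$ is effectively unbounded on $\mathcal F$, then $\mathbf P$ is NP-hard.*

**Proof of (a).** Theorem 1 writes $h=F(q(x))$, where $q$ consists of $(m+2)^{O(1)}$ polynomials of degree at most two. The minimum is at most $\theta$ if and only if

$$(F(q(x))+z^2-\theta)^2+(\|x\|^2-1)^2=0$$

has a real solution $(x,z)$. Grigoriev and Pasechnik (2005, Theorem 1.2 and Corollary 1.6) decide whether $p(Q(x))=0$ is solvable, for a quadratic map $Q:\mathbb R^n\to\mathbb R^k$. They use $(n\deg p)^{O(k)}$ operations, and bit sizes grow by a factor of the same order. Bisection on $\theta$ finishes the proof. ∎

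**Proof of (b).** Put $k=32n^4+4$. Since $2(2k^2)^{d-1}<(3n)^{8d}$, Theorem 1 with $e=2$ returns (I). Write

$$f(a+z)=f(a)+g(z)+H(z)+T(z,z,z)+\cdots,$$

with $g$ linear, $H$ quadratic and $T$ symmetric trilinear. The space $U=\operatorname{span}(u)$ has dimension $k$. Condition (I) says that the map

$$\tau:\ z\longmapsto 3T(\cdot,\cdot,z)|_U$$

is onto the quadratic forms on $U$. This property passes to subspaces of $U$.

*Step 1: normalization.* Choose $z$ such that $\tau(z)$ has matrix $I$ in the basis $u$. Moving $a$ to $a+\lambda z$ changes the matrix of $H|_U$ by $\lambda I$ plus terms divisible by $\lambda^2$. Its determinant is therefore a nonzero polynomial in $\lambda$. So is a minor expressing surjectivity of $\tau$. After such a move, with a polynomially bounded integer $\lambda$, the form $H|_U$ is nondegenerate and $\tau$ is still onto.

Diagonalize $H|_U$ over $\mathbb Q$. Replace $U$ by a subspace of dimension $k/2$ on which $\sigma H$ is positive definite, for some $\sigma\in\{\pm1\}$.

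The space $\tau(\ker g)$ has codimension at most one. If it is proper, its annihilator is spanned by a nonzero symmetric tensor on $U$. Replace $U$ by a hyperplane that does not contain the range of this tensor. Then $\tau(\ker g)$ consists of all quadratic forms on the new $U$. Finally, intersect $U$ with $\ker g$.

We obtain a rational subspace $U$ of dimension $16n^4$ and a rational linear map $\Lambda$, from quadratic forms on $U$ to $\ker g$, such that

$$g|_U=0,\qquad \sigma H|_U\succ0,\qquad 3T(y,y,\Lambda q)=q(y)\quad(y\in U). \tag{2}$$

All these data have polynomial size. Give $U$ the inner product in which a fixed rational basis is orthonormal.

*Step 2: a subspace on which $T$ vanishes.* We use diagonalization, as in Birch (1957), in a form that needs only linear equations. Let $s=2n$. Choose orthonormal vectors $v_1,\dots,v_{s^2}\in U$ one after another, with

$$T(v_i,v_{i'},v_j)=0\qquad\text{for } i,i'<j .$$

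At step $j$ there are fewer than $j^2\le16n^4$ linear conditions, so this is possible.

Split these vectors into $s$ consecutive blocks of size $s$. For $i=s,s-1,\dots,1$, choose a unit vector $w_i$ in the span of block $i$ such that

$$T(w_i,w_j,w_j)=0\qquad\text{for } j>i .$$

This imposes fewer than $s$ linear conditions. Together, the two sets of conditions give $T(w_i,w_j,w_l)=0$ unless $i=j=l$.

A real binary cubic has a nontrivial zero. In each plane $\operatorname{span}(w_{2i-1},w_{2i})$ we can thus choose a unit vector on which the cubic form of $T$ vanishes. These $n$ vectors define an isometry $W:\mathbb R^n\to U$ with $T(Wx,Wx,Wx)=0$.

To compute $W$, solve each linear system exactly, then normalize the solution and round it to accuracy $\delta$. Each system is formed from the vectors already rounded, so each condition holds up to $O(\delta)$ and errors are not amplified. The last step needs only cube roots and normalization. In time polynomial in $L$ and $\log(1/\delta)$, we obtain $W$ with

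$$W^TW=I+O(\delta),\qquad T(Wx,Wx,Wx)=O(\delta)\quad(\|x\|\le1).$$

*Step 3: perturbation.* Let $Y$ be a linear map for which $\sigma H\circ Y$ has a positive definite matrix $G$. Put $\widehat Y=YG^{-1/2}$, so that $H(\widehat Yx)=\sigma\|x\|^2$.

Let $A_0=\widehat W$, and let $P:U\to\mathbb R^n$ be its least-squares left inverse. By (2), both have norm $O(1)$. Write $c(x)=\sum_ix_iq_i(x)$ with quadratic forms $q_i$, and set

$$Bx=\sum_ix_i\,\Lambda(q_i\circ P).$$

Then $g\circ B=0$ and $3T(A_0x,A_0x,Bx)=c(x)$.

Take $\delta=\eta^2$ and $A_1=\widehat{A_0+\eta B}$. The normalizing matrix here is $I+O(\eta)$. On the sphere we get

$$g(A_1x)=0,\qquad H(A_1x)=\sigma,\qquad T(A_1x,A_1x,A_1x)=\eta\,c(x)+O(\eta^2).$$

Consequently

$$f(a+\eta^2A_1x)=f(a)+\sigma\eta^4+\eta^7c(x)+O(\eta^8).$$

This remains true if $\eta^2A_1$ is replaced by a rational matrix $A$ within distance $\eta^8$. Such an $A$ is computable in polynomial time, since only products and inverse square roots of matrices with condition number $2^{\operatorname{poly}(L)}$ are involved. Take $b=a$, $\alpha=\eta^{-7}$, $\beta=-\alpha(f(a)+\sigma\eta^4)$ and $\eta=\varepsilon\,2^{-\operatorname{poly}(L)}$. ∎

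**Proof of (c).** For a graph with clique number $\omega$, the cubic form $-\sum_{ij\text{ edge}}z_{ij}x_ix_j$ has minimum

$$-\sqrt{\tfrac2{27}(1-1/\omega)}$$

on the unit sphere in $(x,z)$. This is Nesterov's (2003) consequence of the Motzkin–Straus theorem. Inverse polynomial accuracy determines $\omega$. Produce a member of $\mathcal F$ of large enough rank and apply (b). ∎

The shift $b$ matters. If $f$ is the square of an odd form, the minimum of $f(Ax)$ on the sphere is zero for $n\ge2$, whatever the rank of $f$.

### 2.4 Optimization on a polytope

For functions without critical points, the absence of a witness is a classical criterion for quasiconvexity (Crouzeix 1980). For polynomials, we can describe exactly what critical points change.

**Lemma 3.** *A polynomial has no witness if and only if it is piecewise quasiconvex.*

**Proof.** If $(a,v)$ is a witness, then $a$ lies in a cell and is a strict local maximum of $f$ along $v$. So $f$ is not quasiconvex on that cell.

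Conversely, let $f$ be nonconstant and without witness. At a regular value $c$, the set $\{f\le c\}$ is near each boundary point the epigraph of a function with positive semidefinite Hessian. A closed, connected, locally convex set is convex, by the Tietze–Nakajima theorem (Valentine 1964). So the components of $\{f\le c\}$ are convex.

For arbitrary $c$, a path in $\{f<c\}$ lies in $\{f\le c'\}$ for some regular value $c'<c$. Hence *every component of $\{f<c\}$ is convex*.

Suppose that $p$ and $q$ lie in a cell $D$ and that

$$c:=\max_{[p,q]}f>\max(f(p),f(q)).$$

Let $C_0,\dots,C_r$ be the finitely many components of $\{f<c\}$. By convexity, $p$ and $q$ lie in different components, say $C_0$ and $C_1$.

For each $c'>c$, the connected set $C_0\cup C_1\cup[p,q]$ lies in one convex component of $\{f<c'\}$. Therefore $f\le c$ on the open convex set

$$G=D\cap\operatorname{conv}(C_0\cup C_1).$$

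As $f$ is not constant, the closures $\overline C_i$ cover $G$. The union of the convex sets $G\cap\overline C_0\cap\overline C_i$, for $i\ge1$, thus separates $p$ from $q$ in $G$. One of these sets must have dimension at least $N-1$.

On that set $f=c$, which is the maximum of $f$ on $G$. So $\nabla f$ vanishes on it, and hence on its affine hull. This gives a hyperplane on which $\nabla f$ vanishes and which meets $D$, contrary to the definition of a cell. ∎

**Theorem 4.** *Let $\Omega$ range over nonempty polytopes given by inequalities. If $f$ is piecewise quasiconvex, $\mathbf P$ is solvable in polynomial time, even with $f$ as part of the input. For every other fixed $f$, it is NP-hard.*

**Proof.** Suppose $f$ has no witness. Then neither has $h$ restricted to the affine hull of $\Omega$. We may therefore assume that $\Omega$ is full-dimensional and that $h$ is nonconstant and piecewise quasiconvex. The $\varepsilon$-optimal points contain a ball $B\subset\Omega$ of radius at least $2^{-\operatorname{poly}(L)}$.

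Factor a nonzero partial derivative of $h$ over the algebraic numbers, which takes polynomial time (Kaltofen 1995). Let $\lambda_j$ be its fewer than $d$ real affine factors, normalized to have unit gradient. Choose rational affine functions $\tilde\lambda_j$ within $\delta$ of them on $\Omega$. For each sign vector $\sigma$, the rational polytope

$$\Omega_\sigma=\{x\in\Omega:\ \sigma_j\tilde\lambda_j(x)\ge2\delta\ \text{ for all }j\}$$

lies in one cell of $h$. For a suitable $\delta=2^{-\operatorname{poly}(L)}$, these polytopes cover half of the volume of $B$. One of them contains a fraction at least $2^{-d}$ of it.

Run the shallow-cut ellipsoid method (Grötschel et al. 1988, Section 3.3) on each $\Omega_\sigma$. At a centre $z$, choose $x\in z+\delta'\Gamma_n$ with $\nabla h(x)\ne0$, where $\delta'$ is small enough for a shallow cut.

- If $x\notin\Omega_\sigma$, cut with a violated inequality.
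- Otherwise record $h(x)$ and cut with $\nabla h(x)\cdot(y-x)\le0$.

By quasiconvexity, the second cut keeps every $y\in\Omega_\sigma$ with $h(y)\le h(x)$. Until an $\varepsilon$-optimal value is recorded, the ellipsoid thus contains $B\cap\Omega_\sigma$. For the polytope singled out above, this can last only polynomially many steps. Return the least recorded value.

Now suppose $f$ has a witness $(a,v)$. After a small perturbation it is rational. Put

$$g=\nabla f(a),\qquad H(z)=\tfrac12z^T\nabla^2f(a)z,\qquad w=g/\|g\|^2 .$$

For affine maps $l:\mathbb R^n\to\mathbb R$ and $V:\mathbb R^n\to g^\perp$, Taylor's formula gives, uniformly on $\Omega$,

$$f\big(a+\eta^2l(x)w+\eta V(x)\big)=f(a)+\eta^2\big(l(x)+H(V(x))+O(\eta)\big). \tag{3}$$

With $l=|H(v)|\,l_1$ and $V=l_0v$, the bracket is $|H(v)|(l_1-l_0^2)+O(\eta)$.

Minimizing $l_1-l_0^2$ over a polytope, for affine $l_0$ and $l_1$, is NP-hard (Pardalos and Vavasis 1991; Matsui 1996). The minimum is attained at a vertex, so it is a rational number of polynomial size. Taking $\eta=2^{-\operatorname{poly}(L)}$ recovers it. ∎

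### 2.5 Optimization on the box

**Theorem 5.** *Let $\Omega=[-1,1]^n$.*

*(a) $\mathbf P$ is solvable in polynomial time if $f$ is piecewise quasiconvex, and in time $L^{O(m^2+1)}$ if $\operatorname{rk}_1(f)\le m$.*

*(b) If $\operatorname{rk}_1$ is effectively unbounded on the members of $\mathcal F$ that are not piecewise quasiconvex, then $\mathbf P$ is NP-hard.*

**Proof.** (a) The first assertion is part of Theorem 4. The second is standard. Write $h=F(\ell^Tx)$, where the $m'\le m$ columns of $\ell$ form a rational basis of the span of the gradients of $h$ (Lasserre 2022). The zonotope $\ell^T\Omega$ has at most $2\binom n{m'-1}$ facets. They have the form $u\cdot X\le\|\ell u\|_1$, with $u$ orthogonal to $m'-1$ independent rows of $\ell$. Apply bisection and the decision procedure of Renegar (1992) in $m'$ variables.

(b) Reduce a given instance of an NP problem both to MAX-CUT and to minimizing $l_1-l_0^2$ over a polytope. After adding slack variables and scaling, the polytope is $\{x\in[-1,1]^n:Cx=c\}$. Let $s$ bound both the number of edges and the number of equations, and put $k=2s+2$.

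Produce $f\in\mathcal F$ with $\operatorname{rk}_1(f)>(2k)^{d-1}$, together with a witness $(a,v)$. Theorem 1 with $e=1$ gives a point $a'$ where the Hessian has rank at least $k$. On the line $a+\lambda(a'-a)$, this rank condition fails for at most $dk$ values of $\lambda$. For $|\lambda|\le2^{-\operatorname{poly}(L)}$, the witness persists once $v$ is projected onto the new tangent hyperplane. We may therefore assume that the Hessian has rank at least $k$ at $a$.

With $g$ and $H$ as in (3), the form $H|_{g^\perp}$ has rank at least $2s$ and a negative direction. Diagonalize it over $\mathbb Q$, and rescale the basis with accurate approximations of square roots. There are two cases.

*It has at least $s$ negative squares.* Then (3) approximates $-\sum_{ij\text{ edge}}(x_i-x_j)^2$. The minimum of this function on the box is $-4$ times the size of a maximum cut.

*It has at least $s$ positive squares and one negative square.* Then (3) approximates

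$$l_1(x)-l_0(x)^2+K^2\|Cx-c\|^2 .$$

By Hoffman's (1952) bound, each point of the box is within $2^{\operatorname{poly}(L)}\|Cx-c\|$ of the polytope. The penalized minimum is therefore within $2^{\operatorname{poly}(L)}/K^2$ of the constrained one. Choose $K$ and then $1/\eta$ exponentially large.

In both cases, solving $\mathbf P$ decides the given instance. ∎

The hardness statements concern accuracy given in binary. They do not exclude approximation schemes such as those of Mittal and Schulz (2013) for low-rank objectives.

## 3. Approximate optimization on the sphere

A *pseudo-expectation of order $t$* is a linear functional $\mathcal L$ on polynomials of degree at most $2t$ that satisfies $\mathcal L(1)=1$, is nonnegative on squares, and vanishes on multiples of $\|x\|^2-1$. The moment-SOS bound is $h_t=\inf_{\mathcal L}\mathcal L(h)$. Let $h_{\min}$ and $h_{\max}$ be the extreme values of $h$ on the sphere.

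**Theorem 6.** *Let $\mathcal F$ be any family of real polynomials of degree at most $d$.*

*(a) If $\operatorname{rk}_2\le m$ on $\mathcal F$, then for all $n$, all $h=f(Ax+b)$ with $f\in\mathcal F$, and all $t\ge2d$,*

$$h_{\min}-h_t\ \le\ \frac{(m+2)^{C}}{\sqrt t}\,(h_{\max}-h_{\min}),$$

*where $C$ depends only on $d$.*

*(b) If $\operatorname{rk}_2$ is unbounded on $\mathcal F$, then for every $t\ge d$ the ratio $(h_{\min}-h_t)/(h_{\max}-h_{\min})$ is unbounded over these $h$.*

### A well-scaled sparse form

A representation $h=F(q)$ may involve large cancellations, so we first control the size of its terms. Let $\mathcal U$ be the set of linear and quadratic forms bounded by $1$ in absolute value on the sphere.

**Lemma 7.** *If $\operatorname{rk}_2(h)\le m$ and $|h|\le1$ on the sphere, then on the sphere*

$$h=\sum_{i=1}^M\prod_jp_{ij},\qquad p_{ij}\in\mathcal U,\qquad M\le(m+2)^{O(1)}, \tag{4}$$

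*where each product has degree at most $d$.*

**Proof.** Call a multilinear form *elementary* if it is a product of linear and bilinear forms in disjoint blocks of arguments. Norms are maxima over unit vectors. We prove the following by induction on the order $s\le d$.

*If $\Theta$ has norm at most $1$ and is a sum of $K$ elementary forms, then it is a sum of $(K+2)^{O(1)}$ elementary forms of norm at most $1$.*

The case $s\le2$ is trivial. Polynomially bounded norms suffice, because a term can be split into equal parts. We eliminate the blocks of size two one at a time, in the spirit of Karam's (2023) fragmentation argument.

Fix a pair $J$ of arguments, and write

$$\Theta=\sum_lB_l(x_J)A_l(x_{J^c})+R,$$

where $R$ collects the terms in which $J$ is not a block. Choose tuples $a_i$ of unit vectors that maximize the absolute value of the interpolation determinant of $\operatorname{span}(A_l)$. By Cramer's rule, the associated Lagrange basis $\tilde A_i$ has norms at most $1$. Define

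$$\Pi\Theta=\sum_i\Theta(x_J,a_i)\,\tilde A_i(x_{J^c}).$$

Each $\Theta(\cdot,a_i)$ is bilinear of norm at most $\|\Theta\|$. The induction hypothesis applies to each $\tilde A_i$. So $\Pi\Theta$ has a representation of the required kind.

The remainder is $\Theta-\Pi\Theta=R-\Pi R$, and its norm is at most $(1+K)\|\Theta\|$. Evaluating a term of $R$ at $a_i$ leaves a product of two linear forms in $x_J$. Hence the remainder is a sum of at most $K+K^3$ elementary forms. None of them has $J$, or a previously eliminated pair, as a block.

After $\binom s2$ rounds, the remainder has polynomially bounded norm and is a sum of polynomially many products of linear forms. Expand it in an orthonormal basis of the span of those linear forms. Each coefficient is bounded by the norm of the remainder. This completes the induction.

Now $h$ lies in a graded algebra generated by $2m$ linear and quadratic forms. Multiply its homogeneous components by powers of $\|x\|^2$ to obtain two forms, of degrees $d$ and $d-1$. On the sphere they are the even and odd parts of $h$, so they are bounded by $1$. Their polarizations have norm at most $d^d/d!$ and are sums of at most $d!\,(2m+2)^d$ elementary forms. Apply the statement above and restrict to the diagonal. ∎

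### Proof of Theorem 6(a)

We combine a potential argument (Barak et al. 2011) with reweighting of pseudo-expectations (Barak et al. 2014, 2017). If $h$ is constant on the sphere there is nothing to prove. Otherwise normalize so that $h_{\max}=1$ and $h_{\min}=-1$, and use (4).

Let $v(\mathcal L)$ be the largest value of $\mathcal L(p^2)-\mathcal L(p)^2$ as $p$ ranges over the $p_{ij}$ and all linear forms in $\mathcal U$. For $p\in\mathcal U$, the polynomials $1\pm p$ and $1-p^2$ are sums of squares modulo $\|x\|^2-1$, of degrees at most $2$ and $2\deg p$ respectively.

*Step 1: rounding.* We show that every $\mathcal L$ of order at least $d$ satisfies

$$h_{\min}\le\mathcal L(h)+C_1M\,v(\mathcal L), \tag{5}$$

where $C_1$ depends only on $d$. Write $v=v(\mathcal L)$. Consider one product $\prod_jp_j$ in (4), and put $\mu_j=\mathcal L(p_j)$ and $\delta_j=p_j-\mu_j$.

Telescoping twice writes $\prod p_j-\prod\mu_j$ as a linear combination of the $\delta_j$, plus at most $\binom d2$ terms $\gamma\,\delta_j\delta_l\pi$. Here $|\gamma|\le1$ and $\pi$ is a product of some of the other factors. By Cauchy–Schwarz,

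$$\mathcal L(\delta_j\delta_l\pi)^2\le\mathcal L(\delta_j^2)\,\mathcal L(\delta_l^2\pi^2)\le v^2 .$$

Thus $\mathcal L(\prod p_j)$ is within $\binom d2v$ of $\prod\mu_j$.

Let $\xi$ be Gaussian with the same first and second moments as $\mathcal L$. Its mean $\mu$ and covariance $\Sigma$ satisfy $\|\Sigma\|\le v$ and $\|\mu\|^2+\operatorname{tr}\Sigma=1$. For a symmetric matrix $Q$ with $\|Q\|\le1$,

$$\operatorname{Var}(\xi^TQ\xi)=4\mu^TQ\Sigma Q\mu+2\operatorname{tr}(Q\Sigma Q\Sigma)\le4v .$$

So the vector $Z=(\|\xi\|^2,p_1(\xi),p_2(\xi),\dots)$ has mean $\bar Z=(1,\mu_1,\mu_2,\dots)$, and each coordinate has variance at most $4v$.

If the product has degree $s$, then

$$\prod_jp_j(\xi/\|\xi\|)=G(Z):=Z_0^{-s/2}\prod_jZ_j .$$

This quantity differs from the first-order Taylor polynomial of $G$ at $\bar Z$ by at most a constant times $\|Z-\bar Z\|^2$. For $\|Z-\bar Z\|\le\frac12$ this follows from smoothness. Otherwise it follows because the quantity is bounded by $1$.

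Its expectation is therefore within a constant times $v$ of $\prod\mu_j$. Sum over the products and use $h_{\min}\le\mathrm E\,h(\xi/\|\xi\|)$. This proves (5).

*Step 2: reducing the variance.* Let $p$ attain $v=v(\mathcal L)>0$, and put $\mu=\mathcal L(p)$. Then $v\le1-\mu^2$. The functionals

$$\mathcal L_\pm(g)=\frac{\mathcal L((1\pm p)g)}{1\pm\mu}$$

are pseudo-expectations of order one less. Choose $\mathcal L_\pm$ with probability $(1\pm\mu)/2$. Their average is $\mathcal L$, and the expected squared change in the value at $p$ is

$$\frac{v^2}{1-\mu^2}\ge v^2 .$$

If $v=0$, keep $\mathcal L$ unchanged. In either case the potential

$$\Phi(\mathcal L)=\|\mathcal L(x)\|^2+\sum_{p_{ij}\text{ quadratic}}\mathcal L(p_{ij})^2\ \in\ [0,1+dM]$$

increases in expectation by at least $v^2$.

Start from any $\mathcal L$ of order $t$, and perform $t-d$ such steps. At some step $i$, the random pseudo-expectation $\mathcal L_i$ satisfies

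$$\mathrm E\,v(\mathcal L_i)\le\sqrt{\frac{1+dM}{t-d}},\qquad \mathrm E\,\mathcal L_i(h)=\mathcal L(h).$$

Averaging (5) over $\mathcal L_i$ proves (a). ∎

### Proof of Theorem 6(b)

Fix $t$. We first construct cubic forms with arbitrarily large relative gap. The method is amplification by tensor powers, as in Barak et al. (2012).

Let $r=8t+1$. Grigoriev (2001) and Laurent (2003) give, after rescaling, a pseudo-expectation $\mathcal L$ of order $4t$ on $\mathbb S^{r-1}$ that vanishes on multiples of each $x_i^2-1/r$ and satisfies $\mathcal L((\sum x_i)^2)=0$. Since $r$ is odd, the quartic form

$$p=\sum_{i<j}(x_i^2-x_j^2)^2+\Big(\sum_ix_i\Big)^4$$

is positive on the sphere. By Cauchy–Schwarz, $\mathcal L(pg)=0$ whenever $\deg g\le4t-4$.

The form $\|x\|^4$ is a positive multiple of the spherical average of $(a\cdot x)^4$, and fourth powers span all quartic forms. So $\|x\|^4$ is interior to the cone of sums of fourth powers. For small $\gamma>0$ there is thus a matrix $D$ with

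$$P:=\|x\|^4-\gamma p=\|Dx\|_4^4,\qquad \theta:=\|D\|_{2\to4}<1 .$$

Moreover, $\mathcal L((P-1)g)=0$ whenever $\deg g\le4t-4$.

Put $D_s=D^{\otimes s}$. Minkowski's inequality gives $\|D_s\|_{2\to4}\le\theta^s$. Hence the cubic form

$$c_s(y,z)=-\sum_lz_l\,(D_sy)_l^2$$

satisfies $|c_s|\le\theta^{2s}$ on the unit sphere.

Push $\mathcal L^{\otimes s}$ forward under the map

$$y=\frac{X}{\sqrt2},\qquad z_l=\frac{(D_sX)_l^2}{\sqrt2},\qquad X=x^1\otimes\dots\otimes x^s .$$

This map has degree at most two in each block $x^i$, and

$$\|y\|^2+\|z\|^2=\tfrac12\prod_i\|x^i\|^2+\tfrac12\prod_iP(x^i),\qquad c_s=-2^{-3/2}\prod_iP(x^i).$$

The result is therefore a pseudo-expectation $\mathcal L'$ of order $t$ with $\mathcal L'(c_s)=-2^{-3/2}$. The relative gap of $c_s$ tends to infinity with $s$.

Now fix $s$. Since $\operatorname{rk}_2$ is unbounded on $\mathcal F$, Theorem 2(b) gives polynomials $\alpha f(Ax+b)+\beta$, with $f\in\mathcal F$ and $\alpha>0$, that converge uniformly to $c_s$ on the sphere. Polynomials of degree at most $d$ modulo $\|x\|^2-1$ form a finite-dimensional space, so their values under $\mathcal L'$ converge too. The relative gap is unchanged by $h\mapsto\alpha h+\beta$. Letting $s$ grow proves (b). ∎

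We have not tried to optimize the exponents in Theorems 1, 2 and 6. The corresponding classifications for the Euclidean ball and for the simplex remain open.
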